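\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}

\title{The Parameter Norm of Exact Sequence Interpolation\\ with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the weights of a softmax transformer must be for it to interpolate a dataset exactly. We consider residual ReLU transformers with a start token and no normalization, with $L$ layers, any width and number of heads, and sum of squared weights at most $\kappa$. Put $R=(1+\kappa/2L)^L$ and $\Phi=L\log(1+R/L)$. In fixed token dimension, and up to constant factors, the condition $\Phi\geq\log(N/\delta)$ is necessary and sufficient for interpolating every dataset of $N$ sequences with separation $\delta$. For residual networks with mean pooling, the same law holds with $\log R$ in place of $\Phi$. At fixed depth, the required squared norm is therefore $(N/\delta)^{\Theta(1/L^2)}$ with attention and $(N/\delta)^{\Theta(1/L)}$ with pooling. At free depth it is $2\log\log(N/\delta)+\mathcal O(1)$ with attention and $\Theta(\log(N/\delta))$ with pooling. The lower bounds rest on a generalization estimate that is independent of the width, the hidden dimension and the number of heads. As an application, we locate the regularization strength at which global minimizers pass abruptly from ignoring random labels to memorizing them.
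\end{abstract}

\noindent\textbf{Keywords:} Transformers, Exact Interpolation, Weight Decay, Memorization Capacity, Generalization

\section{Introduction}

Transformers \cite{vaswani} can fit arbitrary finite datasets of sequences. Alcalde, Fantuzzi and Zuazua \cite{afz} proved that $\mathcal O(dM)$ parameters suffice to produce $M$ prescribed output tokens in $\R^d$ exactly, and a dimension count shows that this order is needed. That count is the same for every smooth architecture, so it says little about what is particular to attention.

Regularized training penalizes a different resource, the sum of the squared weights. It is this quantity that decides whether an interpolant is competitive in the training objective. Its dependence on the data is posed as an open problem in \cite[Section 7.2.1]{afz}, and the recent interpolation theorems of Marcotte and Bruna \cite{mb} also leave it unbounded. We solve this problem for the standard query--key--value parametrization, with matching upper and lower bounds.

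\subsection{Summary of contributions}

\begin{itemize}
\item \textit{A capacity law in norm and depth.} One explicit function $\Phi$ of the norm and the depth determines, up to constant factors, the logarithm of the number of sequences that can be interpolated and of the resolution at which they can be told apart.

\item \textit{An exponential advantage over residual networks.} At free depth, the least squared norm is $2\log\log(N/\delta)$ up to an additive constant. If attention is replaced by mean pooling, it is of order $\log(N/\delta)$.

\item \textit{Small norm and small size together.} The optimal norm is reached with $\mathcal O(dM)$ parameters plus a logarithmic term. The construction also works under causal masking.

\item \textit{Generalization and regularized training.} We bound the Rademacher complexity of a norm ball independently of the size of its layers, with the right dependence on $\Phi$ in the exponent. This yields a sharp threshold for the memorization of noise.
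\end{itemize}

\subsection{Problem statement}

Fix $d\geq1$. We write $|\cdot|$ for the Euclidean norm, $d_H$ for the Hausdorff distance and $[N]=\{1,\dots,N\}$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

A dataset consists of input sequences $X^j=(x^j_1,\dots,x^j_{n^j})$ and output sequences $Y^j=(y^j_1,\dots,y^j_{m^j})$ of tokens in $\R^d$, where $j\in[N]$ and $1\leq m^j\leq n^j$. Put $n=\max_jn^j$ and $M=\sum_jm^j$. As in \cite{afz}, a map $\T$ \emph{interpolates} the dataset if $\T(X^j)=Y^j$ as sets for every $j$. To bound norms, the distinctness assumptions of that work must be made quantitative.

\begin{ass}\label{ass}
The dataset is \emph{$\delta$-separated} for some $\delta\in(0,1]$:
\begin{enumerate}
\item[i)] all input and output tokens lie in the closed unit ball;
\item[ii)] $d_H(X^j,X^k)\geq\delta$ for $j\neq k$;
\item[iii)] $|x^j_i-x^j_l|\geq\delta$ for $i\neq l$.
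\end{enumerate}
\end{ass}

Different sequences may share tokens. By comparing volumes, i) and iii) imply
\begin{equation}\label{eq:length}
n\leq(3/\delta)^d.
\end{equation}

The \emph{cost} $\kappa(\theta)=\|\theta\|_2^2$ of a transformer is the sum of the squares of its parameters. Let $\cT(\kappa,L)$ be the class of transformers, defined in Section~\ref{sec:arch}, with at most $L$ layers and cost at most $\kappa$. The hidden dimension, the widths and the number of heads are unrestricted. The subclass $\cT_0(\kappa,L)$ has zero query and key matrices. Its members are residual networks (ResNets) with mean-pooling layers.

We call $(N,\delta)$ \emph{admissible} if $N\geq2$ and some $\delta$-separated dataset has $N$ sequences. A class \emph{suffices for $(N,\delta)$} if it contains an interpolant of every $\delta$-separated dataset with at most $N$ sequences.

\begin{problem}\label{pb}
Given an admissible pair $(N,\delta)$, for which $\kappa$ and $L$ does $\cT(\kappa,L)$ suffice?
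\end{problem}

\subsection{Main results}

Define
\begin{equation}\label{eq:Phi}
R=\Bigl(1+\frac{\kappa}{2L}\Bigr)^{L},\qquad \Phi=L\log\Bigl(1+\frac RL\Bigr).
\end{equation}
We will often use the elementary inequalities
\begin{equation}\label{eq:elem}
1+\kappa/2\leq R\leq e^{\kappa/2},\qquad \log(1+R)\leq\Phi\leq R.
\end{equation}
Our first result answers Problem~\ref{pb}.

\begin{theorem}[Capacity law]\label{thm:law}
Let $(N,\delta)$ be admissible.
\begin{enumerate}
\item[i)] If $L\geq8$ and $\Phi\geq Cd^2\log(N/\delta)$, then $\cT(\kappa,L)$ suffices for $(N,\delta)$.
\item[ii)] If $\cT(\kappa,L)$ suffices for $(N,\delta)$, then $\Phi\geq\log(N/\delta)/(C\log 2d)$.
\end{enumerate}
Both statements hold for $\cT_0(\kappa,L)$ with $\log R$ in place of $\Phi$. Moreover, the infimum $\kappa^\star$ of those $\kappa$ for which $\cT(\kappa,L)$ suffices at some depth satisfies
\begin{equation}\label{eq:loglog}
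\bigl|\kappa^\star-2\log\log(N/\delta)\bigr|\leq4\log d+C.
\end{equation}
\end{theorem}

The two directions come from more precise statements. The first is constructive.

\begin{theorem}[Interpolation with small norm]\label{thm:upper}
Fix a $\delta$-separated dataset and put $\Lambda=\log(2Nnd/\delta)$.
\begin{enumerate}
\item[i)] If $L\geq8$ and $\Phi\geq Cd\Lambda$, then $\cT(\kappa,L)$ contains an interpolant.
\item[ii)] There is an interpolant of hidden dimension $2d+4$ with
\[
\kappa(\theta)\leq2\log(d\Lambda)+100
\]
and $\mathcal O(M+d\Lambda)$ layers, each consisting of one neuron or one head of width one. It has $\mathcal O(dM+d^2\Lambda)$ parameters.
\item[iii)] If $L\geq8$ and $\log R\geq Cd\Lambda$, then $\cT_0(\kappa,L)$ contains an interpolant.
\end{enumerate}
\end{theorem}

For $M\geq d\Lambda$, the parameter count in ii) has the optimal order $dM$; see \cite[Remark 1.7]{afz}. The second statement limits what any transformer in a norm ball can do.

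\begin{theorem}[Sensitivity and complexity]\label{thm:lower}
Let $(\mathcal F,\Gamma)$ be either $(\cT(\kappa,L),e^{16\Phi})$ or $(\cT_0(\kappa,L),R)$. Consider inputs with tokens in the unit ball.
\begin{enumerate}
\item[i)] For $\T\in\mathcal F$ and inputs $X,X'$ of equal length,
\[
\max_i|\T(X)_i-\T(X')_i|\leq\Gamma\max_i|x_i-x_i'|.
\]
\item[ii)] Let $X^1,\dots,X^N$ have lengths $n^j\leq n$. Let $g_j:(\R^d)^{n^j}\to[-1,1]$ be $1$-Lipschitz for the distance in i), and let $\chi_j$ be independent uniform signs. Then
\begin{equation}\label{eq:rad}
\E\sup_{\T\in\mathcal F}\frac1N\sum_{j=1}^N\chi_j\,g_j(\T(X^j))\leq C\,\Gamma^3\Bigl(\frac{d\log^2(2Nn)}{N}\Bigr)^{1/9}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\Phi\leq e^{\kappa/2}$, these bounds can also be made independent of the depth.

\subsection{Related work}

Most interpolation results for transformers count parameters. This is the case for discrete labels in \cite{kkm,ks}, and for real outputs in \cite{afz}, the work closest to ours. Marcotte and Bruna \cite{mb} show that two frozen random attention blocks suffice, without bounds on depth or norm. Geshkovski, Rigollet and Ruiz-Balet \cite{grr} treat approximate interpolation between measures. For unrestricted weights, the VC dimension is bounded in \cite{ysl} for hard attention and in \cite{dooley} for softmax attention. None of these works determines the least norm of an interpolant.

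Generalization bounds for transformers with bounded weights appear in \cite{edelman,tt,li,fhp}. They concern a prescribed architecture and depend on its depth or size. Bounds independent of size are known for feed-forward and residual networks \cite{nts,grs,emw}. The law for $\cT_0$ is what those results suggest, and we include it as a baseline. To our knowledge, the function $\Phi$, the exponent $1/L^2$ and the law \eqref{eq:loglog} are new.

Several of our tools are borrowed. Projecting data onto a line is standard in memorization theory \cite{park}. Identifying $N$ sequences by uniform attention over at most $N$ features is due to Kajitsuka and Sato \cite{ks}, and we use the three-neuron hat function of \cite[Lemma 4.8]{afz}. Computing at a small scale and then rescaling across layers lowers the norm of deep ReLU networks, as in \cite{tvs}. The growth of the Lipschitz constant of attention with the size of the tokens is studied in \cite{kpm,cap}, and stability estimates along the attention dynamics appear in \cite{glpr}. We show that this sensitivity can be fully exploited, in every layer and for all sequences at once. Finally, our sparsification step adapts Maurey's sampling method \cite{pisier}, which was applied to deep networks in \cite{bk}.

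\subsection{Parameter norms of transformers versus ResNets}

Theorem~\ref{thm:law} gives the following comparison as $N/\delta\to\infty$, with constants depending only on $d$.
\begin{center}
\begin{tabular}{lll}
\toprule
&Softmax attention&Mean pooling\\
\midrule
Least $\kappa$ at fixed depth $L\geq8$&$(N/\delta)^{\Theta(1/L^2)}$&$(N/\delta)^{\Theta(1/L)}$\\
Least depth when $\kappa=2L$&$\Theta\bigl(\sqrt{\log(N/\delta)}\bigr)$&$\Theta(\log(N/\delta))$\\
Least $\kappa$ at free depth&$2\log\log(N/\delta)+\mathcal O(1)$&$\Theta(\log(N/\delta))$\\
\bottomrule
\end{tabular}
\end{center}
For the first row, $\Phi\sim L^2\log\kappa$ and $\log R\sim L\log\kappa$ as $\kappa\to\infty$. For the second, $R=2^L$. The third uses \eqref{eq:loglog} and $\sup_L\log R=\kappa/2$.

The reason for the gap is simple. A ResNet pays separately for each doubling of a signal. A transformer can pay once to make a single coordinate large. Attention scores and values multiply by this coordinate, so it can then be reused for many doublings with very small weights.

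\subsection{Organization of the paper}

Section~\ref{sec:train} draws consequences for training. Section~\ref{sec:arch} defines the model and Section~\ref{sec:tech} collects lemmas. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}, and Theorems~\ref{thm:lower} and~\ref{thm:law} in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Implications for regularized training}\label{sec:train}

Suppose that the pairs $(X^j,Y^j)$ are independent samples, with inputs of length at most $n$, and that the loss is $\min\{1,d_H\}$. By symmetrization \cite[Lemma 26.2]{ssbd}, the largest excess of population loss over training loss in $\cT(\kappa,L)$ has expectation at most twice the right side of \eqref{eq:rad}. For fixed $d$ and accuracy, $e^{\mathcal O(\Phi+1)}$ samples are thus enough, up to logarithms of $n$. Conversely, for $L\geq8$ and large $\Phi$, Theorem~\ref{thm:upper} with $n=1$ and $\delta=1/N$ fits all labelings of $e^{\Omega(\Phi)}$ inputs. So the exponent has the right order.

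Next, consider the Tikhonov objective of \cite[Example 2.2]{afz},
\[
F_\varepsilon(\theta)=\mathcal L(\theta)+\varepsilon\kappa(\theta),\qquad
\mathcal L(\theta)=\frac1N\sum_{j=1}^Nd_H\bigl(\T_\theta(X^j),Y^j\bigr)^2.
\]
We minimize it over any finite architecture large enough to contain the model of Theorem~\ref{thm:upper}\,ii). A minimizer $\theta^\star$ exists by continuity and coercivity.

\begin{prop}[Threshold for memorizing noise]
Fix $d$ and $a,\lambda>0$. For each large $N$, take an $N^{-a}$-separated dataset with deterministic inputs and outputs $Y^j=\{\chi_je_1\}$, where the $\chi_j$ are independent uniform signs. Let $\varepsilon=\lambda/(2\log\log N)$. Then, in probability as $N\to\infty$,
\[
\mathcal L(\theta^\star)\to0\quad\text{if }\lambda<1,\qquad\qquad\mathcal L(\theta^\star)\to1\quad\text{if }\lambda>1.
\]
\end{prop}

\begin{proof}
By \eqref{eq:length} and Theorem~\ref{thm:upper}\,ii), there is an interpolant of cost at most $\kappa_+=2\log\log N+C_+$, where $C_+$ depends only on $d$ and $a$. The zero parameter vector has output $0$ and loss $1$. Hence $F_\varepsilon(\theta^\star)\leq\min\{1,\varepsilon\kappa_+\}$.

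Let $\kappa_-=2\log\log N-2\log1600$. By \eqref{eq:elem}, the class $\cT(\kappa_-,L)$ has $\Gamma\leq N^{1/100}$ at every depth, so the right side of \eqref{eq:rad} tends to zero. Let $g_j$ be the first coordinate of the first output token, clipped to $[-1,1]$. The $j$-th term of the loss is at least $(g_j-\chi_j)^2\geq1-2\chi_jg_j$. The supremum in \eqref{eq:rad} is nonnegative, because the zero model is in the class. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:nolearn}
\mathcal L(\theta)\geq1-o(1)\quad\text{whenever }\kappa(\theta)\leq\kappa_-.
\end{equation}
If $\lambda<1$, then $F_\varepsilon(\theta^\star)\leq\lambda+o(1)$, so \eqref{eq:nolearn} forces $\kappa(\theta^\star)>\kappa_-$. Thus $\mathcal L(\theta^\star)\leq\varepsilon(\kappa_+-\kappa_-)\to0$. If $\lambda>1$, then $\kappa(\theta^\star)\leq1/\varepsilon\leq\kappa_-$ for large $N$, and \eqref{eq:nolearn} gives $1-o(1)\leq\mathcal L(\theta^\star)\leq1$.
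\end{proof}

\section{The transformer architecture}\label{sec:arch}

A hidden state is a tuple $h=(h_0,\dots,h_n)$ of vectors in $\R^D$, where $D\geq2d+1$ and, in this section, $n$ is the length of the input. We call $h_0$ the \emph{start token} and the others \emph{ordinary tokens}.

\subsection{Feed-forward layers}

With $\sigma(t)=\max\{t,0\}$, a feed-forward layer of any width acts by
\[
h_i\mapsto h_i+W\sigma(Uh_i+b).
\]
Its cost is $\|W\|_F^2+\|U\|_F^2+|b|^2$.

\subsection{Self-attention layers}

A head of width $w$ has matrices $Q,K,V\in\R^{w\times D}$ and $O\in\R^{D\times w}$. Its output at position $i$ is
\[
OV\sum_{l=0}^n\pi^A_{il}(h)\,h_l,\qquad
\pi^A_{il}(h)=\frac{\exp\ip{Ah_i}{h_l}}{\sum_{k=0}^n\exp\ip{Ah_i}{h_k}},\qquad A=K^\top Q.
\]
A self-attention layer adds the outputs of finitely many heads to $h_i$. Its cost is the sum of the squared Frobenius norms of all their matrices. Under \emph{causal masking}, both sums stop at $i$. Attention is unmasked unless stated otherwise, but the proof of Theorem~\ref{thm:lower} covers both cases.

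\subsection{The transformer}

An input $X=(x_1,\dots,x_n)$ is embedded as $h_0=0$ and $h_i=(x_i,1,0,\dots,0)$. It then passes through $L$ layers, each of either type. The output $\T(X)_i$, for $i\in[n]$, consists of coordinates $d+2,\dots,2d+1$ of the final $h_i$. A layer with zero weights is the identity and costs nothing. We may therefore pad any model to exactly $L$ layers, or arrange it into $L$ alternating blocks.

\begin{remark}
The model differs from that of \cite{afz} in three ways.
\begin{enumerate}
\item[i)] Residual weights equal one, and attention matrices are factored as in \cite{vaswani}. If $OV$ were a single penalized matrix, splitting a head into many equal copies would send the cost of that matrix to zero.
\item[ii)] The hidden dimension exceeds $d$.
\item[iii)] There is a start token. Without it, attention on a one-token sequence is uniform, and such data would obey the bounds for $\cT_0$.
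\end{enumerate}
\end{remark}

\section{Useful technical results}\label{sec:tech}

\subsection{Elementary building blocks}

A rank-one matrix $yu^\top$ can be factored into a column and a row of equal norm, at cost $2|y||u|$. By homogeneity of $\sigma$, the neuron $y\,\sigma(\ip uh)$ can be realized at the same cost. We call coordinates of the hidden state \emph{registers}, and write $e_z$ for the unit vector of a register $z$.

\begin{lemma}\label{lem:proj}
For $v_1,\dots,v_P\in\R^p$ there is $w$ with $|w|\leq1$ and $|\ip w{v_k}|\geq|v_k|/(2Pp)$ for all $k$.
\end{lemma}

\begin{proof}
Draw $w$ uniformly from $[-p^{-1/2},p^{-1/2}]^p$. For $v_k\neq0$, condition on all coordinates of $w$ except one where $v_k$ is largest in absolute value. Then $\ip w{v_k}$ is uniform on an interval of length at least $2|v_k|/p$. So the $k$-th inequality fails with probability at most $1/(2P)$.
\end{proof}

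Let $S(t)=1/(1+e^{-t})$. The next lemma shows that a large register makes logistic gates cheap.

\begin{lemma}\label{lem:gate}
Suppose a register $z$ equals $R_1>0$ on ordinary tokens and $0$ on the start token. For $u,y\in\R^D$ there is a head of width one and cost $2(|u|+|y|)/R_1$ whose output at an ordinary position $i$ is
\[
S\bigl(\ip u{h_i}+\log\nu\bigr)\,y,
\]
where $\nu$ is the number of ordinary tokens visible from $i$.
\end{lemma}

\begin{proof}
Take $A=e_zu^\top/R_1$ and $OV=ye_z^\top/R_1$. The start token has score $0$ and value $0$. Each ordinary token has score $t=\ip u{h_i}$ and value $y$. Their total attention weight is $\nu e^t/(1+\nu e^t)$.
\end{proof}

\subsection{Growth and sensitivity of hidden states}\label{ss:atoms}

For a hidden state put $\|h\|=\max_i|h_i|$ and $\rad(h)=(1+\|h\|^2)^{1/2}$. Note that $\rad(h+h')\leq\rad(h)+\|h'\|$. An \emph{atom} is a map of one of the forms
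\[
\varphi(h)_i=o\,\sigma(\ip u{h_i}+b),\qquad\qquad\varphi(h)_i=o\sum_l\pi^A_{il}(h)\ip v{h_l},
\]
where $o$, $v$ and $(u,b)$ have norm at most one. For the first form we set $A=0$. Every atom satisfies $\|\varphi(h)\|\leq\rad(h)$.

Fix a transformer in $\cT(\kappa,L)$, and let $t_\ell$ be half the cost of layer $\ell$, so that $\sum_\ell t_\ell\leq\kappa/2$. The nuclear norm satisfies $\|OV\|_*\leq(\|O\|_F^2+\|V\|_F^2)/2$, and likewise for $K^\top Q$. Normalize each neuron and take the singular value decomposition of each $OV$. Layer $\ell$ then becomes
\begin{equation}\label{eq:atoms}
h\mapsto h+\sum_{\alpha\in I_\ell}c_\alpha\varphi_\alpha(h),\qquad c_\alpha\geq0,\qquad\sum_{\alpha\in I_\ell}c_\alpha\leq t_\ell,\qquad\|A_\alpha\|_*\leq t_\ell.
\end{equation}
Define $\rho_\ell=2\prod_{k\leq\ell}(1+t_k)$. Put $\omega_\ell=1+16t_\ell\rho_{\ell-1}^2$ for the class $\cT$, and $\omega_\ell=1$ for the class $\cT_0$.

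\begin{lemma}\label{lem:sens}
Let $h^\ell$ be the state after $\ell$ layers for an input in the unit ball, and let $\Gamma$ be as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[i)] $\rad(h^\ell)\leq\rho_\ell\leq2R$.
\item[ii)] Each atom of layer $\ell$ is $\omega_\ell$-Lipschitz on $\{\rad\leq2\rho_{\ell-1}\}$.
\item[iii)] $\prod_{\ell=1}^L(1+t_\ell\omega_\ell)\leq\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\rad(h^0)\leq\sqrt3$, and \eqref{eq:atoms} multiplies $\rad$ by at most $1+t_\ell$. The inequality of arithmetic and geometric means gives $\prod_\ell(1+t_\ell)\leq R$. This proves i), and also iii) for $\cT_0$.

The derivative of softmax in a direction $v$ has entries $\pi_l(v_l-\sum_k\pi_kv_k)$. Hence
\begin{equation}\label{eq:softmax}
\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\leq2\|a-a'\|_\infty.
\end{equation}
If $\rad(h),\rad(h')\leq\rho$, corresponding scores differ by at most $2\rho\|A\|_{\rm op}\|h-h'\|$. Therefore
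\begin{equation}\label{eq:atomlip}
\|\varphi(h)-\varphi(h')\|\leq\bigl(1+4\|A\|_{\rm op}\rho^2\bigr)\|h-h'\|,
\end{equation}
which gives ii).

For iii), note that $1+t_\ell\omega_\ell\leq(1+4t_\ell\rho_{\ell-1})^2$. The numbers $t_\ell\rho_{\ell-1}=\rho_\ell-\rho_{\ell-1}$ sum to at most $2R$. Using the inequality of the means again,
\[
\prod_{\ell=1}^L(1+t_\ell\omega_\ell)\leq(1+8R/L)^{2L}\leq(1+R/L)^{16L}=e^{16\Phi}.\qedhere
\]
\end{proof}

\subsection{Spending part of the budget}

We need to know that $\Phi$ changes by only a constant factor when some layers and some cost are set aside. We use the concavity inequality
\begin{equation}\label{eq:concave}
\log(1+ct)\geq c\log(1+t)\qquad(0\leq c\leq1,\ t\geq0).
\end{equation}

\begin{lemma}\label{lem:budget}
Let $\kappa\geq80$, $L/4\leq J\leq L$ and $R_1=(1+(\kappa-80)/(2J))^J$. Then $R_1\geq e^{-40}R^{1/4}$ and $L\log(1+R_1/L)\geq c_0\Phi$ for an absolute constant $c_0>0$.
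\end{lemma}

\begin{proof}
Put $R'=(1+\kappa/(2J))^J$. Then $R^{1/4}\leq R'\leq(1+40/J)^JR_1\leq e^{40}R_1$, which is the first claim. By \eqref{eq:concave}, it is enough to prove the second with $R'$ in place of $R_1$.

If $R\geq L^8$, then $R'/L\geq R^{1/8}$, so $1+R'/L\geq(1+R/L)^{1/8}$. If $R<L^8$, then $\kappa/2<L(L^{8/L}-1)\leq C\log L$. In that case
\[
\log R'\geq\frac\kappa2-\frac{\kappa^2}{8J}\geq\log R-C,
\]
and \eqref{eq:concave} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We take $D=2d+4$ and name the registers $(x,z,s,f,\mu,q)$, where $x,s\in\R^d$ and the others are scalars. On an ordinary token, $x$ is initially the input, $z=1$, and all other registers vanish. The output is read from $s$. Put $B=e^\Lambda=2Nnd/\delta$.

\subsection{Proof strategy}

\begin{enumerate}
\item \textbf{Separation.} Two layers give each sequence a scalar identifier.
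\item \textbf{Writing.} One layer places a tiny prescribed vector in the register $s$ of each token. It is cheap because the vectors are tiny.
\item \textbf{Inflation.} The register $z$ grows to a large value $R_1$. This is the only step whose cost is not bounded by an absolute constant.
\item \textbf{Calibration.} One layer estimates the logarithm of the sequence length, so that the gates of Lemma~\ref{lem:gate} are not saturated.
\item \textbf{Amplification.} These gates expand $s$ repeatedly. The expansion is nonlinear but invertible, so in step 2 we write the exact preimages of the targets.
\end{enumerate}

The first two steps use the hat function
\[
\psi_\gamma(t)=\sigma(t-\gamma)-2\sigma(t)+\sigma(t+\gamma)=\max\{\gamma-|t|,0\}.
\]
We implement constant shifts through the register $z=1$, so all biases vanish. Suppose $u\perp e_z$, $|u|\leq1$, $|t|\leq2$ and $\gamma\leq1$. Then $y\,\psi_\gamma(\ip uh-t)$ is realized on ordinary tokens by three neurons whose input weights have norm at most $4$. Its cost is at most $32|y|$.

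\subsection{Separation}

Apply Lemma~\ref{lem:proj} to all differences of input tokens that have norm at least $\delta$. There are at most $(Nn)^2$ of them. We obtain $|w|\leq1$ such that, for any two input tokens,
\begin{equation}\label{eq:w}
|x-x'|\geq\delta\quad\Longrightarrow\quad|\ip w{x-x'}|\geq\gamma:=B^{-2}.
\end{equation}
For $t\in[-1,1]$ define
\[
a_j(t)=\frac1{n^j+1}\sum_{i=1}^{n^j}\psi_\gamma\bigl(\ip w{x^j_i}-t\bigr).
\]
Let $j\neq k$. After exchanging them if necessary, some $x\in X^j$ is at distance at least $\delta$ from all of $X^k$. For $t=\ip wx$ we then have $a_j(t)\geq\gamma/(n+1)\geq B^{-3}$ and $a_k(t)=0$.

We now select $N-1$ values of $t$. Given a group of at least two indices, choose $t$ as above for two of its members, and sort the values $a_j(t)$ over the group. Some consecutive gap is at least $B^{-3}/N\geq B^{-4}$, and we split the group there. Starting from $[N]$, we reach singletons after $N-1$ splits, made at $t_1,\dots,t_{N-1}$. The vectors $a^j=(a_j(t_p))_{p<N}$ are then pairwise at least $B^{-4}$ apart.

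By Lemma~\ref{lem:proj} there is $|c|\leq1$ such that the numbers $\mu^j=\ip c{a^j}/N\in[-1,1]$ satisfy
\begin{equation}\label{eq:mu}
|\mu^j-\mu^k|\geq B^{-4}/(2N^4)\geq B^{-8}\qquad(j\neq k).
\end{equation}
If $N=1$, we take $\mu^1=0$.

The first layer writes $f=N^{-1}\sum_pc_p\psi_\gamma(\ip wx-t_p)$ at cost at most $32$. It leaves the start token at zero. The second layer is one head with $Q=K=0$ and $OV=e_\mu e_f^\top$, of cost $2$. It writes $\mu=\mu^j$ on every token of sequence $j$.

\subsection{Writing}

By \eqref{eq:w}, \eqref{eq:mu} and Assumption~\ref{ass}\,iii), the points $(\mu^j,\ip w{x^j_i})\in\R^2$ are pairwise at least $B^{-8}$ apart. Lemma~\ref{lem:proj} gives a linear form $\iota$ in the registers $(\mu,x)$, of norm at most one, whose values $\iota^j_i\in[-2,2]$ on the tokens are pairwise at least $\gamma':=B^{-10}$ apart.

Given vectors $\zeta^j_1,\dots,\zeta^j_{m^j}\in\R^d$ for each $j$, the third layer writes
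\begin{equation}\label{eq:write}
s=\frac1{\gamma'}\sum_{j=1}^N\Bigl[\zeta^j_1\,\psi_{\gamma'}(\mu-\mu^j)+\sum_{i=2}^{m^j}(\zeta^j_i-\zeta^j_1)\,\psi_{\gamma'}(\iota-\iota^j_i)\Bigr].
\end{equation}
In sequence $j$, token $i$ receives $\zeta^j_i$ for $2\leq i\leq m^j$, and every other ordinary token receives $\zeta^j_1$. There are $M\leq B/2$ hats in \eqref{eq:write}. The layer therefore costs at most $32$, provided that
\begin{equation}\label{eq:small}
|\zeta^j_i|\leq B^{-11}\quad\text{for all }i,j.
\end{equation}
Under \eqref{eq:small}, the first three layers cost at most $66$. They contain at most $6M$ neurons and one head.

\subsection{Inflation and calibration}

Let $J,k\geq1$ be integers and $R_1$ a real number such that
\begin{equation}\label{eq:cond}
G:=\frac{R_1}{dk}\geq1,\qquad k\log(1+G)\geq275\Lambda.
\end{equation}
Their values are chosen in Section~\ref{ss:overall}. Apply $J$ layers $z\mapsto z+(R_1^{1/J}-1)\sigma(z)$, at total cost $2J(R_1^{1/J}-1)$. Now $z=R_1$ on ordinary tokens and $z=0$ on the start token. No later layer changes $z$, so Lemma~\ref{lem:gate} applies from here on. In particular, the other registers of the start token play no further role.

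Put $k_0=\lceil\log n\rceil$. By \eqref{eq:cond}, $R_1\geq kG\geq275\Lambda\geq k_0$. The calibration layer has one head for each $t\in[k_0]$, given by Lemma~\ref{lem:gate} with $u=-te_z/R_1$ and $y=-e_q$. It costs at most $4k_0/R_1\leq4$. On a sequence of length $\nu\leq n$ it writes
\[
q=-\sum_{t=1}^{k_0}\frac{\nu}{\nu+e^t}.
\]
The summand is decreasing in $t$ and has primitive $-\log(1+\nu e^{-t})$. Comparison with the integrals over $[1,k_0+1]$ and $[0,\infty)$ gives
\[
\log\nu-2\leq\log(1+\nu/e)-\log(1+\nu e^{-k_0-1})\leq-q\leq\log(1+\nu).
\]
Hence $r_\nu:=q+\log\nu$ lies in $[-2,2]$. It depends on the sequence only through $\nu$.

\subsection{Amplification}

An amplification layer has two heads for each output coordinate $s_a$, $a\in[d]$. They are given by Lemma~\ref{lem:gate} with
\[
(u,y)=(e_q+e_{s_a},\,Ge_{s_a})\qquad\text{and}\qquad(u,y)=(e_q,\,-Ge_{s_a}).
\]
The layer applies to each coordinate of $s$ the map
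\[
\Psi_\nu(t)=t+G\bigl(S(r_\nu+t)-S(r_\nu)\bigr).
\]
Since $G\geq1$, a pair of heads costs at most $9G/R_1$. We use $k$ such layers, at total cost at most $9$.

The map $\Psi_\nu$ is an increasing bijection of $\R$ with $\Psi_\nu(0)=0$ and $\Psi_\nu'\geq1$. On $[-1,1]$ we have $\Psi_\nu'\geq1+GS'(3)\geq1+G/25$. It follows that $|\Psi_\nu^{-1}(t)|\leq|t|/(1+G/25)$ for $|t|\leq1$. Define, coordinate by coordinate,
\[
\zeta^j_i=(\Psi_{n^j}^{-1})^{\circ k}(y^j_i).
\]
By \eqref{eq:concave} and \eqref{eq:cond},
\[
|\zeta^j_i|\leq(1+G/25)^{-k}\leq(1+G)^{-k/25}\leq B^{-11},
\]
so \eqref{eq:small} holds. With this choice in \eqref{eq:write}, the outputs on sequence $j$ form exactly the set $Y^j$.

\subsection{Overall construction and complexity estimate}\label{ss:overall}

Whenever \eqref{eq:cond} holds, we have built an interpolant with
\begin{equation}\label{eq:total}
4+J+k\ \text{ layers}\qquad\text{and}\qquad\kappa(\theta)\leq2J(R_1^{1/J}-1)+80.
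\end{equation}

\noindent\textit{Part i).} For large $C$, the hypothesis and \eqref{eq:elem} give $\kappa\geq80$. Take $J=\lceil L/4\rceil$ and $R_1$ as in Lemma~\ref{lem:budget}. Then the cost in \eqref{eq:total} is at most $\kappa$, and $R_1\geq L\log(1+R_1/L)\geq c_0\Phi\geq d$. Let
\[
k=\min\{\lfloor L/4\rfloor,\lfloor R_1/d\rfloor\}\geq1.
\]
Then $G\geq1$, and $4+J+k\leq4+\lceil L/2\rceil\leq L$. If $k=\lfloor L/4\rfloor$, inequality \eqref{eq:concave} gives
\[
k\log(1+G)\geq\frac L8\log\Bigl(1+\frac{R_1}{dL}\Bigr)\geq\frac{c_0\Phi}{8d}.
\]
Otherwise $k\geq R_1/(2d)$, and $k\log(1+G)\geq k\log2\geq c_0\Phi/(8d)$ as well. So \eqref{eq:cond} holds for large $C$.

\medskip
\noindent\textit{Part ii).} Take $k=\lceil400\Lambda\rceil\leq402\Lambda$ and $J=R_1=dk$. Then $G=1$ and \eqref{eq:cond} holds. Since $e^t-1\leq t+t^2$ on $[0,1]$, the cost is at most
\[
2\log R_1+\frac{2\log^2R_1}{R_1}+80\leq2\log(d\Lambda)+100.
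\]
There are at most $6M+J$ neurons and $1+k_0+2dk$ heads, all of width one.

Each of these units can be given its own layer without changing the output or the cost. The inflation layers already have one unit. In the separation, writing and calibration layers, no unit reads the register being written. In an amplification layer, only the first head of the $a$-th pair reads $s_a$, and we apply it before the second. Each unit has $\mathcal O(d)$ parameters, which gives the stated count.

\medskip
\noindent\textit{Part iii).} Again $\kappa\geq80$ for large $C$. Keep the first three layers, which use only uniform attention. Follow them by $J=L-3$ layers
\[
s\mapsto s+a(\sigma(s)-\sigma(-s))=(1+a)s,\qquad a=\frac{\kappa-80}{4dJ},
\]
of total cost $\kappa-80$. By \eqref{eq:concave} and Lemma~\ref{lem:budget},
\[
J\log(1+a)\geq\frac{\log R_1}{2d}\geq\frac{\frac14\log R-40}{2d}\geq11\Lambda
\]
for large $C$. So $\zeta^j_i=(1+a)^{-J}y^j_i$ satisfies \eqref{eq:small} and yields an interpolant.\qed

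\begin{remark}[Causal masking]
Suppose all $m^j=1$, and run the same parameters with a causal mask. The last token still sees the whole sequence. From other tokens it reads only $f$ and $z$, which the mask does not affect. Its output is therefore $y^j_1$. By treating each supervised prefix as a separate input, we can prescribe outputs at any $M$ positions whose prefixes are $\delta$-separated, with the bounds of Theorem~\ref{thm:upper} for $N=M$. If the norm is of no concern, \eqref{eq:write} can write the targets directly, and the size is $\mathcal O(dM)$ for all lengths. This is the independence of length asked for in \cite[Section 7.2.4]{afz}.
\end{remark}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:law}}\label{sec:lower}

Part i) of Theorem~\ref{thm:lower} follows at once from \eqref{eq:atoms} and Lemma~\ref{lem:sens}. For part ii), we show that on the given inputs every model in $\mathcal F$ is close to a member of a short list.

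\begin{prop}\label{prop:cover}
In the setting of Theorem~\ref{thm:lower}\,ii), let $\Delta\in(0,1]$ and $H=\log(16Nn)$. There is a set $\mathcal N$ of transformers with
\[
\log|\mathcal N|\leq CdH^2\Gamma^{25}\Delta^{-7}
\]
such that each $\T\in\mathcal F$ has some $\T'\in\mathcal N$ with $|\T(X^j)_i-\T'(X^j)_i|\leq\Delta$ for all $i,j$.
\end{prop}

The proof occupies the next three subsections. Fix $\T\in\mathcal F$, written in the form \eqref{eq:atoms}. By \eqref{eq:elem}, $1+\kappa/2\leq R\leq\Gamma$. Set
\[
\beta=\frac{\Delta}{10\Gamma},\qquad\eta=\frac{\beta^2}{10\Gamma^3H},\qquad\xi=\frac{\beta}{1600\Gamma^4},\qquad\xi'=\frac{\xi^2}{2\Gamma^2}.
\]

\subsection{Sparsification}

We use the Bernstein form of an inequality of Pinelis \cite[Theorem 3.4]{pinelis}. If $Z_\alpha$ are finitely many independent centered random vectors in a Hilbert space, with $|Z_\alpha|\leq a$ and $\sum_\alpha\E|Z_\alpha|^2\leq b^2$, then
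\begin{equation}\label{eq:pinelis}
\mathbb P\Bigl(\max_k\Bigl|\sum_{\alpha\leq k}Z_\alpha\Bigr|\geq\beta\Bigr)\leq2\exp\Bigl(-\frac{\beta^2}{2b^2+2a\beta/3}\Bigr).
\end{equation}

Round each $c_\alpha$ independently to one of its two neighboring multiples of $\eta$, so that the result $\tilde c_\alpha$ has mean $c_\alpha$. Then $|\tilde c_\alpha-c_\alpha|\leq\eta$ and $\operatorname{Var}\tilde c_\alpha\leq\eta c_\alpha$. Put $\tilde t_\ell=\sum_{\alpha\in I_\ell}\tilde c_\alpha$. We claim that some outcome satisfies
\begin{equation}\label{eq:mass}
\sum_\ell\tilde t_\ell\leq5\Gamma,\qquad\prod_\ell(1+\tilde t_\ell\omega_\ell)\leq5\Gamma,
\end{equation}
and, for each of the $N$ inputs and each $\ell$,
\begin{equation}\label{eq:noise}
\Bigl\|\sum_{k\leq\ell}\sum_{\alpha\in I_k}(\tilde c_\alpha-c_\alpha)\varphi_\alpha(h^{k-1})\Bigr\|\leq\beta.
\end{equation}
Here $h^k$ are the states of the original model, so they are not random.

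By independence and Lemma~\ref{lem:sens}\,iii), both left sides in \eqref{eq:mass} have mean at most $\Gamma$. Each inequality thus fails with probability at most $1/5$. For \eqref{eq:noise}, fix an input and a position, and order the atoms by layer. Since $\|\varphi_\alpha(h^{k-1})\|\leq2\Gamma$, we may apply \eqref{eq:pinelis} with $a=2\Gamma\eta$ and $b^2=4\Gamma^3\eta$. The resulting probability is at most $2\exp(-\beta^2/(10\Gamma^3\eta))=2e^{-H}$. There are at most $2Nn$ positions, so \eqref{eq:noise} fails with probability at most $1/4$. The three probabilities sum to less than one, which proves the claim.

Fix such an outcome. Counting repetitions, the new model has at most $p=\lfloor5\Gamma/\eta\rfloor$ atoms, each with coefficient $\eta$.

\subsection{Discretization}

In each remaining attention matrix $A$, discard the singular values that are at most $\xi$. This changes $A$ by at most $\xi$ in operator norm. Since $\|A\|_*\leq\Gamma$, the result has the form $\Gamma\sum_{k=1}^{r}a_kb_k^\top$, with $r=\lfloor\Gamma/\xi\rfloor$ and $|a_k|,|b_k|\leq1$.

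The model is now described by at most $P=p(2+2r)$ vectors. An orthogonal change of hidden coordinates that fixes the first $2d+1$ of them changes neither the outputs nor any estimate above. After such a change, and after adding zero coordinates if needed, all these vectors lie in $\R^{D'}$ with $D'=2d+1+P$.

Fix $\xi'$-nets of the unit balls of $\R^{D'}$ and $\R^{D'+1}$, each with at most $(3/\xi')^{D'+1}$ points. Replace every $o,v,a_k,b_k$ and $(u,b)$ by a nearest net point, and call the resulting atoms $\varphi'_\alpha$. Each attention matrix has moved in total by at most $\xi+2\Gamma r\xi'\leq2\xi$. By \eqref{eq:softmax}, for $\rad(h)\leq\rho=4\Gamma$,
\begin{equation}\label{eq:round}
\|\varphi'_\alpha(h)-\varphi_\alpha(h)\|\leq2\xi'\rho+4\xi\rho^3\leq320\Gamma^3\xi=\frac{\beta}{5\Gamma}.
\end{equation}
Let $\T'$ be the model with atoms $\varphi'_\alpha$ and coefficients $\tilde c_\alpha$.

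\subsection{Error propagation and counting}

Fix one of the inputs. Let $\hat h^\ell$ be the states of $\T'$, and put $E_\ell=\|\hat h^\ell-h^\ell\|$. We prove by induction that
\begin{equation}\label{eq:gronwall}
E_\ell\leq2\beta\prod_{k\leq\ell}(1+\tilde t_k\omega_k)\leq10\Gamma\beta=\Delta.
\end{equation}
This holds for $\ell=0$. If it holds for all earlier indices, then $\rad(\hat h^{k-1})\leq\rho_{k-1}+1\leq2\rho_{k-1}\leq4\Gamma$ for $k\leq\ell$. The difference $\hat h^\ell-h^\ell$ is the sum, over $k\leq\ell$ and $\alpha\in I_k$, of
\[
(\tilde c_\alpha-c_\alpha)\varphi_\alpha(h^{k-1})
+\tilde c_\alpha(\varphi'_\alpha-\varphi_\alpha)(\hat h^{k-1})
+\tilde c_\alpha\bigl(\varphi_\alpha(\hat h^{k-1})-\varphi_\alpha(h^{k-1})\bigr).
\]
The first terms contribute at most $\beta$ by \eqref{eq:noise}. The second contribute at most $\beta$ by \eqref{eq:mass} and \eqref{eq:round}. Applying Lemma~\ref{lem:sens}\,ii) to the third, we get
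\[
E_\ell\leq2\beta+\sum_{k\leq\ell}\tilde t_k\omega_kE_{k-1}.
\]
Inserting the induction hypothesis and telescoping gives \eqref{eq:gronwall}.

After deleting empty layers, $\T'$ is specified by an ordered list of at most $p$ atoms. For each atom we record its type, its net points, and whether it ends a layer. Let $\mathcal N$ be the set of all models specified in this way. It does not depend on $\T$, and
\[
|\mathcal N|\leq(p+1)\,4^p\,(3/\xi')^{(D'+1)P}.
\]
Our choices give $p\leq CH\Gamma^6/\Delta^2$, $r\leq C\Gamma^6/\Delta$, $P\leq CH\Gamma^{12}/\Delta^3$ and $\log(3/\xi')\leq C\Gamma/\Delta$. This proves Proposition~\ref{prop:cover}.\qed

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,ii)]
Massart's lemma \cite[Lemma 26.8]{ssbd} states that a finite set $\mathcal A\subset[-1,1]^N$ satisfies $\E\max_{a\in\mathcal A}N^{-1}\sum_j\chi_ja_j\leq(2\log|\mathcal A|/N)^{1/2}$. By Proposition~\ref{prop:cover}, the left side of \eqref{eq:rad} is thus at most
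\[
\Delta+C\bigl(dH^2\Gamma^{25}\Delta^{-7}/N\bigr)^{1/2}.
\]
For $\Delta=(dH^2\Gamma^{25}/N)^{1/9}$ this is at most $C\Delta$. If that value of $\Delta$ exceeds one, the same bound is trivial. Since $H\leq4\log(2Nn)$, we obtain \eqref{eq:rad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By \eqref{eq:length} and $N/\delta\geq2$, every dataset under consideration has $\Lambda\leq Cd\log(N/\delta)$. So Theorem~\ref{thm:upper} gives part i) for both classes, and also $\kappa^\star\leq2\log\log(N/\delta)+4\log d+C$.

Conversely, suppose that $\mathcal F$ suffices for $(N,\delta)$. It then maps the one-token inputs $0$ and $\delta e_1$ to $-e_1$ and $e_1$. Theorem~\ref{thm:lower}\,i) gives $\Gamma\geq2/\delta$.

Next take $N$ inputs that are $\delta$-separated, with outputs $\{\chi_je_1\}$. Let $g_j$ be the clipped first coordinate of the first output token. The supremum in \eqref{eq:rad} equals one for every choice of signs, so $N\leq Cd\,\Gamma^{27}\log^2(2Nn)$. By \eqref{eq:length} and $\Gamma\geq2/\delta$, we have $\log(2Nn)\leq CdN^{1/4}\Gamma$. It follows that $N/\delta\leq Cd^6\Gamma^{59}$. As $\Gamma\geq2$,
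\[
\log(N/\delta)\leq C\log(2d)\log\Gamma.
\]
This is part ii) for both classes. Combined with $\Phi\leq e^{\kappa/2}$, it gives $\kappa^\star\geq2\log\log(N/\delta)-2\log\log(2d)-C$, which completes \eqref{eq:loglog}.
\end{proof}

\section{Conclusion}\label{sec:concl}

\subsection{Summary of results}

For fixed token dimension, the logarithms of the interpolation capacity and of the sensitivity of a transformer norm ball are both of order $\Phi=L\log(1+R/L)$. Here $R$ bounds the factor by which the model can enlarge a token. A network with mean pooling can use this factor once, whereas attention can draw on a share $R/L$ of it in each of its $L$ layers. At free depth, capacity is therefore doubly exponential in the squared norm for transformers and singly exponential for ResNets.

\subsection{Perspectives and open questions}

\subsubsection{Normalization}

Like \cite{afz,mb}, we work without normalization, and this matters. Suppose each layer reads its tokens through the projection onto the unit ball. Then \eqref{eq:atomlip} bounds its Lipschitz constant by $1+t_\ell+8t_\ell^2\leq(1+t_\ell)^6$. The whole model is $R^6$-Lipschitz, and the advantage in $\delta$ disappears. Layer normalization can strongly expand small vectors, so it is not covered by either analysis. Its capacity law is open.

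\subsubsection{Rates and dimension}

We have not optimized the exponent $1/9$ in \eqref{eq:rad}, and we do not know whether it can be raised to $1/2$ while keeping a factor $e^{\mathcal O(\Phi)}$. The dependence on $d$ also differs between the two parts of Theorem~\ref{thm:law}.

\subsubsection{Optimization}

Our statements concern existence and global minimizers. The optimal construction uses a start token that absorbs attention and a large coordinate that does not depend on the content of the input. Related features have been observed in trained language models \cite{xiao,sun}. Whether gradient methods use them for amplification remains to be understood.

\end{document}
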